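# Exact $\mathcal H$-Consistency Bounds for Comp-Sum Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best possible $\mathcal H$-consistency bounds for comp-sum losses, the family that contains cross-entropy and its robust variants. For the generalized cross-entropy with parameter $q\in(0,1)$ and $n$ classes, the known bound converts a surrogate error $\epsilon$ into a zero-one error of $\sqrt{2n^q\epsilon}$. We compute the exact error transformation for every $q>0$ and every $n$. It gives the bound $\sqrt{2\epsilon}$ for all $q\le1$, including the mean absolute error, and a linear bound independent of $n$ for all $q>1$.

For general smooth convex auxiliary functions, we strengthen the universal square-root growth rate. We find its exact constant and give a necessary and sufficient condition for it to hold uniformly in $n$. Finally, we compute the exact transformation of the logistic loss with bounded scores, which vanishes on an interval when $n\ge3$. These results also correct two statements in the literature.

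## 1 Introduction

A classifier is evaluated by its zero-one loss but trained with a surrogate. An *$\mathcal H$-consistency bound* (Awasthi et al., 2022a,b) quantifies how progress on the surrogate transfers to the zero-one loss within a hypothesis set $\mathcal H$. These bounds extend the excess error bounds of Zhang (2004) and Bartlett et al. (2006), and are developed systematically in the thesis of Zhong (2025).

The central multi-class results of that theory concern *comp-sum losses*, which apply a function $\Phi$ to the softmax probability of the correct label. The main examples are the losses $\ell_q$ given by
$$\Phi_q(u)=\frac{1-u^q}{q},\qquad \Phi_0(u)=-\log u .$$
They include the logistic loss ($q=0$), the generalized cross-entropy ($0<q<1$; Zhang and Sabuncu, 2018) and the mean absolute error ($q=1$; Ghosh et al., 2017). The parameter $\tau$ of Zhong (2025) is $q+1$.

For every $q>0$, the known bounds deteriorate polynomially with the number of classes $n$. This has been used as an argument for preferring the logistic loss. Is the deterioration a property of these losses, and what are the optimal bounds?

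We answer both questions. The table lists upper bounds on the zero-one error in terms of the surrogate error $\epsilon$, with minimizability gaps included in both errors.

| Loss | Mao et al. (2023a); Zhong (2025) | This paper |
|---|---|---|
| $0<q<1$ | $\sqrt{2n^q\epsilon}$ | $\sqrt{2\epsilon}$ |
| $q=1$ | $n\epsilon$ | $\min\{n\epsilon,\sqrt{2\epsilon}\}$ |
| $q>1$ | $qn^q\epsilon$ | $\frac{q^2}{q-1}\epsilon$ |

Each entry in the last column is a simplification of an exact formula.

After the preliminaries (Section 2) and a review of earlier work (Section 3), Section 4 characterizes the optimal bound for every convex $\Phi$. Section 5 computes it for all $\ell_q$ with $q>0$. Section 6 treats the growth rate, and Section 7 treats bounded hypothesis sets. The proofs are in the appendices.

## 2 Preliminaries

Let $\mathcal X$ be the input space, $\mathcal Y=\{1,\dots,n\}$ the label set with $n\ge2$, and $\Delta_n$ the probability simplex. A hypothesis $h\colon\mathcal X\times\mathcal Y\to\mathbb R$ predicts the label $\mathsf h(x)$ of largest score, with ties resolved toward the highest index. The zero-one loss is $\ell_{0-1}(h,x,y)=1_{\mathsf h(x)\ne y}$. Except in Section 7, $\mathcal H$ is *symmetric and complete*: at every $x$, its score vectors fill $\mathbb R^n$.

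**Errors and gaps.** For a loss $\ell$, let $\mathcal R_\ell(h)$ be the expected loss and $\mathcal C_\ell(h,x)$ the conditional expected loss at $x$. Denote their infima over $\mathcal H$ by $\mathcal R^*_\ell(\mathcal H)$ and $\mathcal C^*_\ell(\mathcal H,x)$. The *minimizability gap* is $\mathcal M_\ell(\mathcal H)=\mathcal R^*_\ell(\mathcal H)-\mathbb E_x[\mathcal C_\ell^*(\mathcal H,x)]$. We write
$$D_\ell(h)=\mathcal R_\ell(h)-\mathcal R^*_\ell(\mathcal H)+\mathcal M_\ell(\mathcal H)=\mathbb E_x\big[\mathcal C_\ell(h,x)-\mathcal C^*_\ell(\mathcal H,x)\big].$$

**Comp-sum losses.** Let $\Phi\colon(0,1]\to\mathbb R_+$ be continuous and non-increasing, and let $\Phi(0)\in[0,\infty]$ be its limit at zero. The associated loss is
$$\ell(h,x,y)=\Phi(s_y),\qquad s_y=\frac{e^{h(x,y)}}{\sum_{y'}e^{h(x,y')}}.$$
The set $S$ of attainable vectors $s$ is the open simplex. If $p$ is the conditional distribution of the label at $x$, then the conditional regret of $\ell_{0-1}$ is $\max_yp_y-p_{\mathsf h(x)}$, and that of $\ell$ is
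$$\Delta\mathcal C(s,p)=\sum_yp_y\Phi(s_y)-\inf_{s'\in S}\sum_yp_y\Phi(s'_y).$$

**Exact transformation.** We denote by $\mathcal T_n$ the largest continuous convex function on $[0,1]$ such that
$$\mathcal T_n\big(D_{\ell_{0-1}}(h)\big)\le D_\ell(h)\quad\text{for all }h\in\mathcal H\text{ and all distributions.}\tag{1}$$
The next lemma shows that $\mathcal T_n$ exists. It is the biconjugate construction of Bartlett et al. (2006) and Steinwart (2007), adapted to this setting.

**Lemma 1.** *For $\lambda\ge0$, define*
$$c(\lambda,s)=\sup_{p\in\Delta_n}\big\{\lambda(p_1-p_2)-\Delta\mathcal C(s,p)\big\},\qquad c_n(\lambda)=\sup_{s\in S:\ s_2=\max_ys_y}c(\lambda,s).$$
*Then $0\le c_n(\lambda)\le\lambda$ and $\mathcal T_n(t)=\sup_{\lambda\ge0}\{\lambda t-c_n(\lambda)\}$.*

## 3 Comparison with previous work

Mao et al. (2023a) proved the bounds in the middle column of the table, and determined $\mathcal T_n$ for $-1\le q\le0$ (Zhong, 2025, Chapter 3). For convex $\Phi$, Mao et al. (2023b) gave a bound of the form (1) with
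$$\mathcal T^{\rm comp}(t)=\inf_{u\in[\frac1n,\frac12]}\ \sup_{|v|\le u}\Big\{\Phi(u)-\tfrac{1+t}2\Phi(u+v)-\tfrac{1-t}2\Phi(u-v)\Big\}$$
(Zhong, 2025, Chapter 4). Mao et al. (2024) then showed that $\mathcal T^{\rm comp}(t)=\Theta(t^2)$ when $\Phi$ is $C^2$ with $\Phi'<0$ and $\Phi''>0$ on $(0,\frac12]$. Their constants may depend on $n$ (Zhong, 2025, Chapter 5). To our knowledge, these remain the best bounds for $\ell_q$ with $q>0$. The factors of $n$ persist in recent work on deferral (Duy et al., 2026) and multi-label learning (Mohri and Zhong, 2026b).

The function $\mathcal T^{\rm comp}$ was stated to be tight. Theorems 3 and 4 show that it is not tight for $0<q\le1$ and $n\ge3$. It compares $s$ only with vectors that differ from $s$ in two coordinates, and these two coordinates may carry a mass as small as $2/n$. An optimal competitor can also draw on the other $n-2$ coordinates. Section 7 gives a second correction, concerning bounded scores.

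Several other approaches are related. Ávila Pires and Szepesvári (2016) give conditions that reduce multi-class calibration functions to binary-like ones. Tan and Zhang (2022) and Bao and Takatsu (2024) bound the regret of proper losses through Bregman divergences and moduli of convexity. Beretta et al. (2026) find sharp Pinsker constants for Tsallis Bregman divergences, which are the regrets of a different family of losses. Frongillo and Waggoner (2021) prove a square-root barrier for locally smooth and strongly convex surrogates. Cao et al. (2025) and Mohri and Zhong (2026a) obtain linear rates by designing new surrogates, whereas we find the optimal bounds for existing ones.

## 4 General characterization

For $u\in(0,1]$ and $c\in\mathbb R$, let
$$F_c(u)=\inf\{v\in(0,1]:\Phi(v)\le\Phi(u)+c\},$$
with $\inf\emptyset=+\infty$. For $c\ge0$, set $F_c(0)=0$. Thus $F_c(u)$ is the least probability that a label needs if its loss may exceed $\Phi(u)$ by at most $c$. Define
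$$G(\lambda,c,s)=F_{c-\lambda}(s_1)+F_{c+\lambda}(s_2)+\sum_{y\ge3}F_c(s_y),$$
$$U_n=\{s\in\Delta_n:s_1=s_2=\max_ys_y\}.$$

**Theorem 2 (Characterization of the exact transformation).** *Assume that $\Phi$ is convex, and let $0\le c\le\lambda$. Then*
$$c_n(\lambda)\le c\iff G(\lambda,c,s)\le1\ \text{ for all }s\in U_n.$$

The proof is in Appendix A. Together with Lemma 1, the theorem determines $\mathcal T_n$ with no smoothness assumption. The conditional distribution no longer appears, and each label contributes a separate term to $G$.

The condition $G\le1$ says that a shifted loss vector belongs to the superprediction set of the loss, a standard object in the study of proper losses (Williamson et al., 2016). For $\Phi_q$, a constraint of the same algebraic form appears in the minimax classifiers of Bondugula et al. (2026).

## 5 $\mathcal H$-consistency bounds for the losses $\ell_q$

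### 5.1 Generalized cross-entropy

Let $0<q<1$ and $r=1/(1-q)$. For $k\ge2$ and $t\in[0,1]$, define
$$\delta_k(t)=\frac1q\Big(\min\{\|p\|_r:\ p\in\Delta_k,\ p_1-p_2\ge t\}-k^{-q}\Big).$$
This is the least regret of the uniform vector on $k$ labels when $p_1-p_2\ge t$. In particular,
$$\delta_2(t)=\frac{M_r(t)-1}{q\,2^q},\qquad M_r(t)=\Big(\frac{(1+t)^r+(1-t)^r}2\Big)^{1/r}.$$

**Theorem 3 (Exact bound for generalized cross-entropy).** *Let $0<q<1$ and $n\ge2$.*

*(a) $\mathcal T_n$ is the convex envelope of $\min_{2\le k\le n}\delta_k$. Equivalently, $c_n(\lambda)=\max_{2\le k\le n}\gamma_k(\lambda)$, where $\gamma_k(\lambda)$ is the unique solution $c\in[0,\lambda]$ of*
$$\big(k^{-q}+q(\lambda-c)\big)^{1/q}+\big(k^{-q}-q(\lambda+c)\big)_+^{1/q}+(k-2)\big(k^{-q}-qc\big)_+^{1/q}=1.\tag{2}$$

*(b) If $q\le\frac12$, then $\mathcal T_n=\delta_2$ on $[0,1]$.*

*(c) For every $q$, there is $t_q>0$, independent of $n$, such that $\mathcal T_n=\delta_2$ on $[0,t_q]$.*

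The proof is in Appendix B. The earlier transformation is $(M_r(t)-1)/(qn^q)$, so parts (b) and (c) improve it by exactly the factor $(n/2)^q$.

The terms with $k\ge3$ cannot be omitted in general. For $q=\frac34$, the vector $p=(\frac12,0,\frac12)$ gives $q\delta_3(\frac12)<0.156$, whereas $q\delta_2(\frac12)>0.157$.

### 5.2 Mean absolute error and larger exponents

For $q>1$, the function $\Phi_q$ is concave and Theorem 2 does not apply. A direct argument covers all $q\ge1$.

**Theorem 4 (Exact bound for $q\ge1$).** *Let $q\ge1$. Let $\psi_n$ be the least concave function on $[0,1]$ whose graph lies on or above the points $(0,0)$ and $\big(\frac1{k-1},k^{-q}\big)$, $2\le k\le n$. Then*
$$\mathcal T_n(t)=\frac{t-\psi_n(t)}q.$$
*For $q=1$, $\mathcal T_n$ is the piecewise linear interpolation of $t^2/(1+t)$ at the nodes $0,\frac1{n-1},\dots,\frac12,1$.*

The proof is in Appendix C. For the mean absolute error, the earlier transformation $t/n$ is therefore exact only on $[0,\frac1{n-1}]$.

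### 5.3 Dependency on the number of classes

**Corollary 5 (Bounds independent of the number of classes).** *For every $n\ge2$, every $h\in\mathcal H$ and every distribution,*
$$D_{\ell_{0-1}}(h)\le\sqrt{2D_{\ell_q}(h)}\quad(0<q\le1),\qquad D_{\ell_{0-1}}(h)\le\frac{q^2}{q-1}D_{\ell_q}(h)\quad(q>1).$$

The proof is in Appendix C. The bound known for the logistic loss thus holds, with the same constant, all the way to the mean absolute error. Since $\mathcal T_n(1)\le(1-2^{-q})/q\le\log2$, the constant $\sqrt2$ is optimal at $q=1$. For every $q\in(0,1]$, it is within a factor $\sqrt{2\log2}<1.18$ of optimal.

## 6 Growth rate

In this section, $\Phi$ is convex, twice continuously differentiable on $(0,1)$, and satisfies $\Phi'(\frac12)<0$. Fix $\bar u\in(\frac12,1)$ with $\Phi'(\bar u)<0$. For $u\in(0,\bar u]$, set
$$w(u)=-\frac1{\Phi'(u)},\qquad m(u)=\inf_{0<b\le u}\frac{w(b)}b .$$
The function $w$ is positive and non-decreasing, with $w'=\Phi''/(\Phi')^2$. We adopt the convention $w(0)=0$.

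**Theorem 6 (Exact growth constant).** *For every $n\ge2$,*
$$\lim_{t\to0^+}\frac{t^2}{\mathcal T_n(t)}=4K_n,\qquad\text{where}\quad K_n=\sup_{s\in U_n}\frac{w(s_1)w'(s_1)}{\sum_yw(s_y)}<\infty.$$
*In particular, $\mathcal T_n(t)=\Theta(t^2)$ if and only if $\Phi''$ is not identically zero on $[\frac1n,\frac12]$.*

The proof is in Appendix D. The theorem replaces the sufficient curvature condition of Mao et al. (2024) with a necessary and sufficient one, and it identifies the constant. For $\Phi_q$ with $0\le q<1$, we have $w(u)=u^{1-q}$ and $\sum_yw(s_y)\ge s_1^{-q}$, which gives $K_n=(1-q)2^{q-1}$ for every $n$.

The next theorem determines when a single square-root bound holds for all $n$, on the whole interval $[0,1]$.

**Theorem 7 (Growth rate uniform in the number of classes).** *The following statements are equivalent.*

1. *There is $C>0$ such that $\mathcal T_n(t)\ge t^2/C$ for all $n\ge2$ and $t\in[0,1]$.*
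2. $\sup_nK_n<\infty$.
3. *There is $A>0$ such that $w(u)w'(u)\le A\,(w(u)+m(u))$ for all $u\in(0,\frac12]$.*

The proof is in Appendix D. Condition 3 holds when $\Phi''/(\Phi')^2$ is bounded on $(0,\frac12]$. It also holds when $u\Phi''(u)\le|\Phi'(u)|$ there, since then $m(u)=w(u)/u$ and $ww'\le w(\frac12)\,m$.

The condition is not automatic. Take a $C^1$ function $w$ with $w'>0$, $u\le w(u)\le2u$ and $w'(2^{-j})\ge4^j$ for all $j\ge1$. Then $\Phi(u)=\int_u^1dv/w(v)$ satisfies the hypotheses of Mao et al. (2024) but violates condition 3.

## 7 Extension to bounded hypothesis sets

Suppose now that the score vectors at $x$ fill the cube $[-\Lambda(x),\Lambda(x)]^n$, and that $\Lambda(x)$ attains a minimum $\Lambda>0$. Norm-bounded linear models on the unit ball are an example, with $\Lambda$ equal to the bound on the offsets.

**Theorem 8 (Exact bound for the logistic loss with bounded scores).** *Let $\theta=\frac{n-2}{2e^{2\Lambda}+n-2}$. For the logistic loss, the largest continuous convex function satisfying (1) is*
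$$\overline{\mathcal T}_n(t)=\max_{0\le\lambda\le\Lambda}\big\{\lambda t-\log(\cosh\lambda+\theta\sinh\lambda)\big\}.$$
*It vanishes exactly on $[0,\theta]$.*

The proof is in Appendix E. For $n=2$, the formula agrees with that of Mao et al. (2023b) and Zhong (2025, Chapter 4). For $n\ge3$, the transformation stated there is positive for all $t>0$, so that bound cannot hold.

This can also be checked directly. Concentrate the distribution at a point where $\Lambda(x)=\Lambda$, and take
$$p=\Big(\frac{1+\theta}2,\frac{1-\theta}2,0,\dots,0\Big),\qquad h(x,\cdot)=(\Lambda,\Lambda,-\Lambda,\dots,-\Lambda).$$
The logistic risk is convex in the scores, with gradient $s-p$. The first coordinate of this gradient is $-\theta$, the second is $0$, and the others are positive. Hence $h$ minimizes the risk over the cube. Yet $h$ predicts label 2, and its zero-one regret is $\theta$. A bound that vanishes with the surrogate error therefore requires an additional assumption, such as the distributional one of Zheng et al. (2023).

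## 8 Conclusion

We characterized the optimal $\mathcal H$-consistency bound of every comp-sum loss with convex $\Phi$ and computed it for all $\ell_q$ with $q>0$. For complete hypothesis sets, the losses between cross-entropy and mean absolute error all satisfy the same square-root bound, whatever the number of classes. Any learning bound derived from the earlier inequalities inherits this improvement.

The number of classes can still enter through minimizability gaps, complexity terms and optimization. By Theorem 8, it also enters through a bound on the scores. We have not treated constrained or adversarial losses, nor $\ell_q$ with bounded scores for $q\ne0$.

## Appendix A. Proofs of Lemma 1 and Theorem 2

**Proof of Lemma 1.** Since $\Delta\mathcal C\ge0$, we have $c_n(\lambda)\le\lambda$. For uniform $p$, the function $\Delta\mathcal C(\cdot,p)$ is permutation invariant with infimum zero, so $c_n(\lambda)\ge0$.

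Let $T^*(t)=\sup_{\lambda\ge0}\{\lambda t-c_n(\lambda)\}$. Taking $s$ uniform and $p=(1,0,\dots,0)$ gives $c_n(\lambda)\ge\lambda-\Phi(1/n)$. Thus $T^*$ is non-negative, finite, convex and lower semicontinuous on $[0,1]$, and hence continuous.

Let $i$ maximize $p_y$ and let $j$ maximize $s_y$. Then
$$\lambda(p_i-p_j)-c_n(\lambda)\le\Delta\mathcal C(s,p).$$
This is trivial if $i=j$, and otherwise follows by relabeling $(i,j)$ as $(1,2)$. Taking the expectation over $x$ and then the supremum over $\lambda$ shows that $T^*$ satisfies (1).

Now let $T$ be any continuous convex function satisfying (1), and let $\lambda t-c$ be an affine minorant of $T$. A distribution concentrated at one input with uniform $p$ shows that $T(0)\le0$. So if $\lambda\le0$, the minorant is at most $0\le T^*$.

If $\lambda>0$, distributions concentrated at one input give $\lambda(p_1-p_2)-c\le\Delta\mathcal C(s,p)$ whenever $s_2$ is the strict maximum of $s$. By continuity in $s$, this extends to ties, so $c\ge c_n(\lambda)$. Since $T$ is the supremum of its affine minorants, $T\le T^*$. ∎

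**Proof of Theorem 2.** We use Sion's (1958) theorem in the following form. If $P$ is compact and convex, $S$ is convex, and a real continuous function on $P\times S$ is concave in its first argument and convex in its second, then $\sup_P\inf_S=\inf_S\sup_P$.

*Step 1: eliminating $p$.* Let $\sigma=(1,-1,0,\dots,0)$. For $s\in S$,
$$\begin{aligned}c(\lambda,s)&=\sup_p\inf_{s'\in S}\sum_yp_y\big[\lambda\sigma_y+\Phi(s'_y)-\Phi(s_y)\big]\\&=\inf_{s'\in S}\max_y\big[\lambda\sigma_y+\Phi(s'_y)-\Phi(s_y)\big].\end{aligned}\tag{3}$$
Since $\Phi\colon[0,1]\to[0,\infty]$ is continuous, the last infimum equals the minimum over $\Delta_n$. The $y$-th bracket is at most $c$ exactly when $s'_y\ge F_{c-\lambda\sigma_y}(s_y)$. Therefore
$$c(\lambda,s)\le c\iff G(\lambda,c,s)\le1\qquad(s\in S).\tag{4}$$

*Step 2: monotonicity.* We claim that $F_c(u)-u$ is non-increasing in $u$ for $c\ge0$ and non-decreasing for $c<0$. Let $u<u'$.

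If $c\ge0$, put $d=u-F_c(u)\ge0$. Convexity gives $\Phi(u'-d)-\Phi(u')\le\Phi(u-d)-\Phi(u)\le c$, so $F_c(u')\le u'-d$.

If $c<0$, we may assume that $F_c(u')$ is finite. Put $d=F_c(u')-u'>0$. Convexity gives $\Phi(u+d)-\Phi(u)\le\Phi(u'+d)-\Phi(u')\le c$, so $F_c(u)\le u+d$.

*Step 3: reduction to ties.* Both sides of the equivalence hold when $c=\lambda$, so let $c<\lambda$. Suppose that $G\le1$ on $U_n$, and let $s\in S$ satisfy $s_2=\max_ys_y$. By continuity, there is $a\in[s_1,s_2]$ such that
$$\tilde s=\big(a,\min\{s_2,a\},\dots,\min\{s_n,a\}\big)$$
sums to one. Then $\tilde s\in U_n$. Passing from $s$ to $\tilde s$ raises only the first coordinate, so Step 2 gives $G(\lambda,c,s)\le G(\lambda,c,\tilde s)\le1$. By (4), $c_n(\lambda)\le c$.

Conversely, if $c_n(\lambda)\le c$, then (4) gives $G\le1$ on $U_n\cap S$, which is dense in $U_n$. Each $F_c$ is lower semicontinuous, because $F_c(u)\le v$ is equivalent to $\Phi(v)\le\Phi(u)+c$ for $u>0$ and $v\in[0,1]$. Hence $G\le1$ on all of $U_n$. ∎

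## Appendix B. Proof of Theorem 3

For $\Phi_q$, we have $F_c(u)=(u^q-qc)_+^{1/q}$ whenever the right side is at most $1$, and $F_c(u)=+\infty$ otherwise. Using the formula in both cases does not change the condition $G\le1$, and it makes $G$ continuous. We do so throughout this appendix. With $\rho=1/q-1>0$ and $\chi=qcu^{-q}$, the derivatives in $u$ are
$$F_c'(u)=(1-\chi)_+^\rho,\qquad F_c''(u)=(1-q)\frac\chi u(1-\chi)^{\rho-1}\quad\text{if }\chi<1.\tag{5}$$

### B.1 Uniform vectors

Let $G_k(\lambda,c)$ be the left side of (2). It is the value of $G$ at the vector that is uniform on the first $k$ labels. It is continuous and strictly decreasing in $c\in[0,\lambda]$. For $\lambda>0$, we have $G_k(\lambda,\lambda)<1$. We also have $G_k(\lambda,0)>1$, since $v\mapsto v_+^{1/q}$ is convex, and strictly so for $v>0$. Thus $\gamma_k(\lambda)$ is well defined and positive.

By Hölder's inequality, the least conditional risk is $(1-\|p\|_r)/q$, a known formula (see Sypherd et al., 2022). With $k$ labels, the uniform vector therefore has regret $(\|p\|_r-k^{-q})/q$. Applying (4) with $k$ labels gives
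$$\gamma_k(\lambda)=\max_{t\in[0,1]}\{\lambda t-\delta_k(t)\}.\tag{6}$$
Since $\delta_k\ge0=\delta_k(0)$, affine minorants with negative slope play no role in the convex envelope. By Lemma 1, part (a) thus reduces to the identity $c_n=\max_k\gamma_k$. Theorem 2 gives $c_n\ge\gamma_k$ for $2\le k\le n$, so only the reverse inequality remains.

### B.2 Reduction to one variable

Fix $0<c\le\lambda$ and $s_1=s_2=a\in[\frac1n,\frac12]$. By (5), $F_c$ is convex. Hence $\sum_{y\ge3}F_c(s_y)$ is maximized at a vertex of the polytope defined by $0\le s_y\le a$ and $\sum_{y\ge3}s_y=1-2a$. At a vertex, at most one coordinate lies strictly between $0$ and $a$.

It follows that $\max_{U_n}G=\max_af(a)$. Here $f(1/k)=G_k(\lambda,c)$, and for $a\in[\frac1{k+1},\frac1k]$ with $2\le k<n$,
$$f(a)=F_{c-\lambda}(a)+F_{c+\lambda}(a)+(k-2)F_c(a)+F_c(b),\qquad b=1-ka.$$
For $a$ in the interior of this interval, $0<b<a$. Set
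$$\alpha=q(\lambda-c)a^{-q},\quad\beta=q(\lambda+c)a^{-q},\quad\eta=qca^{-q},\quad\zeta=qcb^{-q}.$$
Then $\alpha\ge0$, $\beta=\alpha+2\eta$ and $\zeta>\eta>0$. By (5),
$$f'(a)=(1+\alpha)^\rho+(1-\beta)_+^\rho+(k-2)(1-\eta)_+^\rho-k(1-\zeta)_+^\rho.\tag{7}$$

### B.3 The case $q\le\frac12$

Here $\rho\ge1$. By convexity, the first two terms of (7) sum to at least $2(1-\eta)_+^\rho$, so $f'\ge0$. Thus $f$ is maximized at $a=\frac12$, and $c_n=\gamma_2$. Since $\delta_2$ is convex, this proves (a), (b) and (c) for $q\le\frac12$.

### B.4 The case $q>\frac12$

Here $0<\rho<1$. Fix $\lambda>0$ and let $c=c_n(\lambda)>0$. By Theorem 2, $\max f\le1$. Equality holds, since otherwise $c$ could be lowered, by continuity and compactness. If the maximum is attained at some $a=1/k$, then $c=\gamma_k(\lambda)$, as required.

Suppose instead that it is attained at $a\in(\frac1{k+1},\frac1k)$. Then $f'(a)=0$, and (7) forces $\zeta<1$. We derive a contradiction in each of two cases.

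*Case $\beta<1$.* The function $f$ is twice differentiable near $a$, and (5) gives
$$\frac{af''(a)}{1-q}\ge-\alpha(1+\alpha)^{\rho-1}+\beta(1-\beta)^{\rho-1}\ge\beta-\alpha>0.$$
This is impossible at a maximum.

*Case $\beta\ge1$.* Now $F_{c+\lambda}(a)=0$. The function $\tilde f=f-F_{c+\lambda}\le f$ therefore also has a maximum at $a$, and it is twice differentiable there. The equations $f(a)=1=ka+b$ and $f'(a)=0$ read
$$(1+\alpha)^{\rho+1}+(k-2)(1-\eta)^{\rho+1}+\tfrac ba(1-\zeta)^{\rho+1}=k+\tfrac ba,$$
$$(1+\alpha)^\rho+(k-2)(1-\eta)^\rho=k(1-\zeta)^\rho.$$
Subtracting the second from the first gives
$$\alpha(1+\alpha)^\rho=(k-2)\eta(1-\eta)^\rho+k\big[1-(1-\zeta)^\rho\big]+\tfrac ba\big[1-(1-\zeta)^{\rho+1}\big].$$
Since $\rho<1$, the two brackets are at most $\zeta$ and $2\zeta$. Hence $\alpha\le(k-2)\eta+(k+2)\zeta$. Using (5), $a>b$ and $k^2\ge k+2$, we obtain
$$\frac{a\tilde f''(a)}{1-q}\ge-\alpha+(k-2)\eta+k^2\frac ab\zeta>0.$$
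This is again impossible, which proves (a).

### B.5 Part (c) for $q>\frac12$

Since $r\ge2$, Jensen's inequality gives $\sum_yp_y\,p_y^{r-1}\ge(\sum_yp_y^2)^{r-1}$, that is, $\|p\|_r\ge(\sum_yp_y^2)^q$. If $p\in\Delta_k$ and $p_1-p_2\ge t$, then
$$\sum_yp_y^2=\frac1k+\sum_y\Big(p_y-\frac1k\Big)^2\ge\frac1k+\frac{t^2}2.$$
By concavity of $v\mapsto v^q$, and because $\frac1k+\frac{t^2}2\le1$,
$$\delta_k(t)\ge\frac{t^2}2\Big(\frac1k+\frac{t^2}2\Big)^{q-1}\ge\frac{t^2}2.\tag{8}$$
In particular, only $t\le2\lambda$ matters in (6). The first inequality of (8) then gives
$$\gamma_k(\lambda)\le\frac{\lambda^2}2\Big(\frac1k+2\lambda^2\Big)^{1-q}.\tag{9}$$

For fixed $k$ and $\kappa\ge0$, Taylor's formula gives
$$G_k(\lambda,\kappa\lambda^2)=1+\lambda^2\big((1-q)k^{2q-1}-\kappa k^q\big)+o(\lambda^2).$$
Hence $\gamma_k(\lambda)/\lambda^2\to(1-q)k^{q-1}$, a limit that is strictly decreasing in $k$.

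By (9), there are $k_0$ and $\lambda_0>0$ such that $\gamma_k\le\gamma_2$ on $[0,\lambda_0]$ for all $k\ge k_0$. After decreasing $\lambda_0$, the same holds for the finitely many $k<k_0$. Thus $c_n=\gamma_2$ on $[0,\lambda_0]$ for all $n$.

The function $\delta_2$ is convex and $C^1$, with $\delta_2'(0)=0$. Choose $t_q>0$ with $\delta_2'(t_q)\le\lambda_0$. For $t\le t_q$, taking $\lambda=\delta_2'(t)$ gives $\mathcal T_n(t)\ge\lambda t-\gamma_2(\lambda)=\delta_2(t)$. The reverse inequality follows from (a). ∎

## Appendix C. Proofs of Theorem 4 and Corollary 5

**Proof of Theorem 4.** The function $\psi_n$ is concave and piecewise linear. It vanishes at $0$ and has its maximum at $1$, so it is non-decreasing. Consequently,
$$\psi_n(t)\ge k^{-q}\min\{1,(k-1)t\}\qquad(1\le k\le n).$$

Fix $s$ and $p$. Let $j$ be the predicted label, $P=\max_yp_y$ and $t=P-p_j$. Since $q\ge1$, we have $q\,\Delta\mathcal C(s,p)=P-\sum_yp_ys_y^q$.

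The vector $s$ is a convex combination of the uniform vectors on its nonempty upper level sets, all of which contain $j$. The map $s\mapsto\sum_yp_ys_y^q$ is convex. So for one such set $J$, of size $k$,
$$q\,\Delta\mathcal C(s,p)\ge P-k^{-q}\sum_{y\in J}p_y\ge P-k^{-q}\min\{1,kP-t\}.$$
For fixed $t$, the right side is non-decreasing in $P$, and $P\ge t$. It is therefore at least $t-k^{-q}\min\{1,(k-1)t\}\ge t-\psi_n(t)$. By Jensen's inequality, $(t-\psi_n(t))/q$ satisfies (1), so it is at most $\mathcal T_n(t)$.

Conversely, Lemma 1 gives $\mathcal T_n(p_1-p_2)\le\Delta\mathcal C(s,p)$ whenever $s_2=\max_ys_y$ and $p_1\ge p_2$. Let $p$ be uniform on $\{1,\dots,k\}\setminus\{2\}$, and let $s$ tend to the uniform vector on $\{1,\dots,k\}$. This yields $q\mathcal T_n(\frac1{k-1})\le\frac1{k-1}-k^{-q}$. Also $\mathcal T_n(0)=0$. The concave function $t-q\mathcal T_n(t)$ thus lies on or above all the points defining $\psi_n$, so it is at least $\psi_n$.

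For $q=1$, $\mathcal T_n$ is the lower convex envelope of $(0,0)$ and the points $\big(\frac1{k-1},\frac1{k(k-1)}\big)$. All of them lie on the convex curve $t^2/(1+t)$, so the envelope interpolates them. ∎

**Proof of Corollary 5.** For $q>1$, Bernoulli's inequality gives $(k-1)k^{-q}\le1/q$. Hence $\psi_n(t)\le t/q$ and $\mathcal T_n(t)\ge(q-1)t/q^2$.

It remains to show that $\mathcal T_n(t)\ge t^2/2$ for $0<q\le1$. For $q=1$, Theorem 4 gives $\mathcal T_n(t)\ge t^2/(1+t)\ge t^2/2$. For $\frac12<q<1$, the claim follows from (8) and Theorem 3(a).

For $q\le\frac12$, we have $\mathcal T_n=\delta_2$ and $1<r\le2$. The series $M_r(t)^r=\sum_j\binom r{2j}t^{2j}$ has non-negative coefficients, so $M_r(t)^r\ge1+\frac{r(r-1)}2t^2$. Bernoulli's inequality now gives the two-point inequality of Bonami (1970):
$$M_r(t)^2\ge1+(r-1)t^2=1+\frac{q}{1-q}t^2.$$
We need $M_r(t)\ge1+q2^{q-1}t^2$. After squaring and using $t^4\le t^2$, it suffices to show that $2^q+q4^{q-1}\le1/(1-q)$. Every Taylor coefficient in $q$ of the right side equals $1$. On the left, the constant term is $1$, and the coefficient of $q^j$ for $j\ge1$ is
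$$\frac{(\log2)^j}{j!}+\frac{(\log4)^{j-1}}{4\,(j-1)!}<1 .$$
This proves the claim. ∎

## Appendix D. Proofs of Theorems 6 and 7

As long as $F_c(u)\in(0,\bar u)$, differentiating $\Phi(F_c(u))=\Phi(u)+c$ gives
$$\partial_cF_c(u)=-w(F_c(u)),\qquad\partial_c^2F_c(u)=(ww')(F_c(u)).\tag{10}$$

**Proof of Theorem 6.** On $U_n$ we have $s_1\in[\frac1n,\frac12]$, so $K_n\le\frac12\max_{[1/n,1/2]}w'<\infty$. By (10), uniformly for $u$ in compact subsets of $(0,\frac12]$,
$$F_c(u)=u-cw(u)+\tfrac12c^2w(u)w'(u)+o(c^2)\qquad(c\to0).\tag{11}$$

We first show that $c_n(\lambda)/\lambda^2\to K_n$. For fixed $s\in U_n$ and $\kappa\ge0$, (11) gives
$$\frac{G(\lambda,\kappa\lambda^2,s)-1}{\lambda^2}\longrightarrow Q(s):=w(s_1)w'(s_1)-\kappa\sum_yw(s_y).$$
If $\kappa<K_n$, then $Q(s)>0$ for some $s$. By Theorem 2, $c_n(\lambda)>\kappa\lambda^2$ for all small $\lambda>0$.

Now let $\kappa>K_n$, so that $Q<0$ on $U_n$. Suppose that $G(\lambda_j,\kappa\lambda_j^2,s^j)>1$ for some $\lambda_j\to0$ and $s^j\in U_n$. Pass to a subsequence with $s^j\to s\in U_n$. Apply (11) to the coordinates with $s_y>0$, which include the first two, and apply $F_c(u)\le u$ to the others. This gives
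$$\limsup_j\frac{G(\lambda_j,\kappa\lambda_j^2,s^j)-1}{\lambda_j^2}\le Q(s)<0,$$
a contradiction. Hence $c_n(\lambda)\le\kappa\lambda^2$ for all small $\lambda$.

It remains to pass to $\mathcal T_n$. For $\kappa>K_n$, taking $\lambda=t/(2\kappa)$ in Lemma 1 gives $\mathcal T_n(t)\ge t^2/(4\kappa)$ for small $t$.

For $0<\kappa<K_n$, choose $\lambda_0>0$ such that $c_n(\lambda)\ge\kappa\lambda^2$ on $[0,\lambda_0]$. Since $c_n$ is convex and $c_n(0)=0$, we have $c_n(\lambda)\ge\kappa\lambda_0\lambda$ for $\lambda\ge\lambda_0$. Therefore $\mathcal T_n(t)\le t^2/(4\kappa)$ for $t\le\kappa\lambda_0$.

This proves the limit. The last assertion follows because $s_1$ takes every value in $[\frac1n,\frac12]$ on $U_n$. ∎

**Proof of Theorem 7.** *(1 ⇒ 2).* By Theorem 6, $4K_n\le C$.

*(2 ⇒ 3).* Let $0<b\le u\le\frac12$. Form a probability vector from two coordinates equal to $u$, then $\lfloor(1-2u)/b\rfloor$ coordinates equal to $b$, and one remainder smaller than $b$. It belongs to some $U_n$ and satisfies $\sum_yw(s_y)\le3w(u)+w(b)/b$. Taking the infimum over $b$ gives $ww'\le(\sup_nK_n)(3w+m)$.

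*(3 ⇒ 1).* Since $w'$ is bounded on $[\frac12,\bar u]$, we may enlarge $A$ so that condition 3 holds on $(0,\bar u]$. Set $L=w(\bar u)$ and $\kappa=36A+16L$. Choose $\lambda_0>0$ with
$$\kappa\lambda_0\le1,\qquad A\lambda_0\le\log2,\qquad L\lambda_0<\min\{\tfrac14,\bar u-\tfrac12\}.$$
None of these constants depends on $n$. Fix $0<\lambda\le\lambda_0$, $c=\kappa\lambda^2\le\lambda$ and $s\in U_n$. We show that $G(\lambda,c,s)\le1$.

Write $a=s_1$, $\omega=w(a)$ and $\mu=m(a)$, so that $a\mu\le\omega\le L$. For $b\le a$, we have $m(a/2)\le w(b/2)/(b/2)\le2w(b)/b$. Since $m$ is non-increasing, it follows that $m\le2\mu$ on $[a/2,\bar u]$.

Let $\xi(z)=F_{-z}(a)$. By (10), $\xi'=w(\xi)$. By condition 3, $\xi''\le A(\xi'+2\mu)$ whenever $\xi\in[a/2,\bar u)$.

*The first coordinate.* For $z\in[0,\lambda]$, we have $a\le\xi(z)\le a+L\lambda<\bar u$. Grönwall's inequality gives $\xi'+2\mu\le2(\omega+2\mu)$, so $\xi''\le4A(\omega+\mu)$. Thus
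$$F_{c-\lambda}(a)\le a+(\lambda-c)\omega+2A(\omega+\mu)\lambda^2.\tag{12}$$

*The second coordinate.* We claim that
$$F_{c+\lambda}(a)\le a-(\lambda+c)\omega+(16A+8L)(\omega+\mu)\lambda^2.\tag{13}$$
Suppose first that $4\lambda\omega\le a$. On $[-2\lambda,0]$, we then have $\xi'\le\omega$ and $\xi\ge a/2$. Hence $\xi''\le2A(\omega+\mu)$, and Taylor's formula gives (13).

Suppose next that $4\lambda\omega>a$. For any $0<b\le a$, condition 3 gives
$$\omega^2=w(b)^2+2\int_b^aww'\le La\,\frac{w(b)}b+2Aa\Big(\omega+\frac{w(b)}b\Big).$$
Taking the infimum over $b$ yields $\omega^2/a\le(2A+L)(\omega+\mu)$. Therefore
$$(\lambda+c)\omega\le2\lambda\omega\le\frac{8\lambda^2\omega^2}a\le(16A+8L)(\omega+\mu)\lambda^2,$$
and (13) follows from $F_{c+\lambda}(a)\le a$.

*The other coordinates.* We have $w(v)\ge\mu v$ for $v\le a$. Integrating $1/w$ gives $\Phi(ue^{-\mu c})-\Phi(u)\le c$, so $F_c(u)\le ue^{-\mu c}$ for $u\le a$. Together with (12) and (13), this gives
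$$G(\lambda,c,s)-1\le-2c\omega+\tfrac c2(\omega+\mu)-(1-2a)(1-e^{-\mu c}).$$

If $\mu c\le1$, then $1-e^{-\mu c}\ge\mu c/2$, and the right side is at most $c(a\mu-\frac32\omega)\le0$.

If $\mu c>1$, then $a\le\omega/\mu<Lc<\frac14$. In this case we replace (12) and (13) by the cruder bounds $F_{c-\lambda}(a)\le a+L\lambda$ and $F_{c+\lambda}(a)\le a$. They give $G-1\le\frac14-\frac12(1-e^{-1})<0$.

By Theorem 2, $c_n(\lambda)\le\kappa\lambda^2$ on $[0,\lambda_0]$ for all $n$. Taking $\lambda=\lambda_0t/2$ in Lemma 1 gives $\mathcal T_n(t)\ge\lambda_0t^2/4$ on $[0,1]$. ∎

## Appendix E. Proof of Theorem 8

First consider a point with $\Lambda(x)=\Lambda$, and put $R=e^{2\Lambda}$. The attainable softmax vectors form the compact convex set
$$S=\{s\in\Delta_n:s_i\le Rs_j\text{ for all }i,j\}.$$
The proofs of Lemma 1 and of (3) apply unchanged to this set.

Let $z_y=s_ye^{\lambda\sigma_y}$ and $Z=\max_yz_y$. By (3), $c(\lambda,s)\le c$ exactly when some $s'\in S$ satisfies $s'\ge e^{-c}z$ coordinatewise. Any such $s'$ also satisfies $s'_y\ge e^{-c}Z/R$. Conversely, the vector $(\max\{z_y,Z/R\})_y$ belongs to $S$ after normalization. Hence
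$$e^{c(\lambda,s)}=\sum_y\max\{z_y,Z/R\}.$$

Suppose that $s_2=\max_ys_y$, and let $v_y=s_y/s_2\in[1/R,1]$. Since $Z\le s_2e^\lambda$,
$$e^{c(\lambda,s)}\sum_yv_y\le N(v):=v_1e^\lambda+\max\{e^{-\lambda},e^\lambda/R\}+\sum_{y\ge3}\max\{v_y,e^\lambda/R\}.$$
Equality holds at $v^*=(1,1,1/R,\dots,1/R)$, where the ratio $N(v)/\sum_yv_y$ equals
$$E=\max\Big\{\cosh\lambda+\theta\sinh\lambda,\ \frac{R+n-1}{2R+n-2}\,e^\lambda\Big\}.$$
We have $1\le E\le e^\lambda$. So $N(v)-E\sum_yv_y$ is non-decreasing in $v_1$ and non-increasing in each $v_y$ with $y\ge3$. It is therefore at most its value at $v^*$, which is zero. This proves that $c_n(\lambda)=\log E$.

Both terms in $E$ are non-increasing in $R$. The inequality $\lambda(\max_yp_y-p_{\mathsf h(x)})-\log E\le\Delta\mathcal C$ thus also holds at points where $\Lambda(x)>\Lambda$. As in Lemma 1, $\sup_{\lambda\ge0}\{\lambda t-\log E\}$ satisfies (1). Distributions concentrated at a point with $\Lambda(x)=\Lambda$ show that it is the largest continuous convex function that does.

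The first term of $E$ is the larger one for $\lambda\le\Lambda$, and the second for $\lambda\ge\Lambda$. On $[\Lambda,\infty)$, the function $\lambda t-\log E$ is non-increasing, so the supremum may be restricted to $[0,\Lambda]$.

Finally, $\log(\cosh\lambda+\theta\sinh\lambda)$ is convex, vanishes at $0$, and has derivative $\theta$ there. The maximum is therefore zero exactly when $t\le\theta$. ∎
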